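# Rounding Universal Facility Location without Knowing the Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In metric universal facility location, each facility has an arbitrary non-decreasing cost for the capacity allocated to it. We ask at what price a fractional allocation, that is, one capacity distribution per facility, can be made integral before the clients are known. For every $0<\epsilon\le1$ we give a deterministic rounding, polynomial when the costs are given as tables, that loses a factor $2+\epsilon$ in facility cost. Its output serves every set of unit-demand clients within a factor $O(\epsilon^{-8})$ of the expected connection cost under the best coupling of the given distributions. The constant 2 is optimal for any constant connection factor, even for randomized roundings on a line. If distances are raised to a power greater than one, no deterministic rounding achieves any pair of constants.

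## 1 Introduction

A solution of Universal Facility Location consists of an allocation of capacities and an assignment of clients. Angel, Nguyen Kim Thang and Regnault [2] work almost entirely with the allocation. Their operation `Open-close` moves capacity between facilities, and its cost is computed without looking at any client. It is then natural to ask how much can be done with allocations alone. We study the following form of this question: can a mixture of allocations be replaced by a single one that is about as cheap and serves every conceivable set of clients about as well?

**Allocations and populations** Let $\mathcal F$ be a set of $m$ facilities with a metric $d$, where distance zero is allowed. Facility $i$ has a non-decreasing cost function $f_i:\{0,\dots,n_i\}\to\mathbb Q_{\ge0}$ with $f_i(0)=0$, given as a table. Let $n=\max_i n_i$. An *allocation* $u$ chooses a capacity $u_i\in\{0,\dots,n_i\}$ for each $i$, and its *facility cost* is $C_f(u)=\sum_i f_i(u_i)$.

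A *population* $D$ is a finite multiset of clients in any metric space containing $\mathcal F$. The *connection cost* $C_s(u,D)$ is the minimum total distance of an assignment of $D$ in which each facility $i$ receives at most $u_i$ clients. It is infinite if no such assignment exists.

A *fractional allocation* $y$ gives each facility a probability distribution $(y_{ik})_k$ on its capacities. Allocations are identified with the integral points. Define
$$C_f(y)=\sum_{i,k}y_{ik}f_i(k),\qquad C_s(y,D)=\min_U\ \mathbb E\,C_s(U,D),$$
where $U$ ranges over the random allocations with marginals $y$. Note that the best coupling $U$ may depend on $D$.

An *oblivious $(\alpha,\beta)$-rounding* receives only $\mathcal F$, $d$, the cost functions and $y$. It returns an allocation $u$ such that
$$C_f(u)\le\alpha\,C_f(y)\qquad\text{and}\qquad C_s(u,D)\le\beta\,C_s(y,D)\quad\text{for every population }D.$$

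**Related works** The universal model is due to Mahdian and Pál [12]. For one known population, local search gave the ratios $7.88+\epsilon$ [12], $6.702+\epsilon$ [14] and $5.83+\epsilon$ [2]. The ratio 5 was reached by Bansal, Garg and Gupta [3].

For uncapacitated facilities, the filtering method [11, 13] loses only $1+\epsilon$ in facility cost, and its guarantee holds client by client. Guarantees of this kind are used for per-scenario bounds in stochastic facility location [4] and for online learning of clusterings [7, 9]. With capacities, clients compete with each other and cannot be treated separately. El Housni, Goyal and Shmoys [6] study capacity bought at a linear price before the worst $k$ clients appear, and obtain an $O(\log k/\log\log k)$-approximation.

For hard capacities the standard linear relaxation has an unbounded gap. An, Singh and Svensson [1] gave a relaxation with a constant gap, and their rounding uses the clients. We borrow from them the use of partial assignments and alternating paths. From Carr et al. [5] we take knapsack-cover truncation and the idea of rounding inside the ellipsoid method. Lemma 1 below is a relative of Li's iterative rounding for laminar knapsack covering [10], which deals with 0/1 items.

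**Contributions** We show that the threshold for the facility factor of oblivious rounding is exactly 2.

- For every $0<\epsilon\le1$ there is a deterministic oblivious $(2+\epsilon,\,O(\epsilon^{-8}))$-rounding, polynomial in the input size and $1/\epsilon$ (Theorem 1).
- No $\alpha<2$ is possible with a constant $\beta$, whatever the running time, even with randomization (Theorem 2).
- If a connection costs $d(i,j)^q$ with $q>1$, no deterministic rounding achieves constant $\alpha$ and $\beta$ (Theorem 3).

The main step replaces all populations by two laminar families of knapsack constraints, built from $y$ alone. The analysis also produces linear certificates, which give algorithms for many populations and for populations revealed online (Section 2.4). Our connection factor is large, and we do not improve the ratio 5 for the total cost of a single population.

## 2 Algorithm and Analysis

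Fix $0<\epsilon\le1$ and set
$$\delta=\frac1{\lceil15/\epsilon\rceil},\qquad \gamma=2+14\delta,\qquad M=\frac2{\delta^2},\qquad N=\frac M\delta,\qquad \Lambda=96N.$$
For $\ell\in\mathbb Z$ let $r_\ell=\Lambda^\ell$ and $R_\ell=12Nr_\ell$, so that $8R_\ell=r_{\ell+1}$. We write $B(i,r)$ for the set of facilities at distance at most $r$ from $i$, and $x(S)=\sum_{i\in S}x_i$ for a vector $x$.

Fix $y$, and let $U_i$ have distribution $(y_{ik})_k$. The *base* $b_i$ is the least integer $k\ge0$ with $\Pr[U_i>k]\le1/\gamma$. The *excess* is $W_i=(U_i-b_i)^+$, and an excess of $k$ units costs $c_i(k)=f_i(b_i+k)-f_i(b_i)$. Since $\Pr[U_i\ge b_i]\ge1/\gamma$, we have
$$\mathbb E f_i(U_i)\ \ge\ f_i(b_i)/\gamma+\mathbb E\,c_i(W_i).\tag{1}$$

### 2.1 Operations

The algorithm uses two operations. The first, `Round`$(\mathcal L,\lambda)$, returns the vector of the following lemma.

**Lemma 1.** *Let $\mathcal L$ be a laminar family on $\mathcal F$ and let $0<\lambda\le\gamma$. One can compute in polynomial time integers $0\le w_i\le n_i-b_i$ such that $\sum_i c_i(w_i)\le\lambda\sum_i\mathbb E\,c_i(W_i)$ and*
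$$w(S)+X\ \ge\ \lambda\sum_{i\in S}\mathbb E\min\{W_i,X\}\qquad\text{for all }S\in\mathcal L\text{ and all real }X\ge0.\tag{2}$$

*Proof.* Define $Z_i$ by $\Pr[Z_i=k]=\lambda\Pr[W_i=k]$ for $k\ge1$, with the remaining probability at 0. This is possible because $\Pr[W_i>0]\le1/\gamma$. Extend $\mathcal L$ to a binary tree of sets whose leaves are the single facilities.

We couple the $Z_i$ from the leaves up. Let $S$ have children $A$ and $A'$, on each of which a joint distribution is already defined. Realize these two random vectors as step functions of one uniform $\omega\in[0,1)$, with $Z(A)$ non-decreasing and $Z(A')$ non-increasing in $\omega$. This defines the joint distribution on $S$.

Let $a_S$ be the smallest value taken by $Z(S)$. We claim that for every node $S$ and every $X\ge0$,
$$\mathbb E\min\{Z(S),\,a_S+X\}\ \ge\ \sum_{i\in S}\mathbb E\min\{Z_i,X\}.\tag{3}$$
At a leaf this holds since $a_S\ge0$. At an inner node, let
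$$Y=\min\{Z(A),a_A+X\},\qquad Y'=\min\{Z(A'),a_{A'}+X\}.$$
Each of these varies by at most $X$, and they move in opposite directions. Hence any two values of $Y+Y'$ differ by at most $X$. At a point where $Z(S)=a_S$ we have $Y+Y'\le a_S$. Therefore $Y+Y'\le\min\{Z(S),a_S+X\}$ everywhere, and (3) follows by induction.

The left side of (3) is at most $a_S+X$, so every outcome of $Z$ satisfies (2). Some outcome costs at most the expectation $\lambda\sum_i\mathbb E\,c_i(W_i)$.

Finally, (2) is a lower bound on each $w(S)$, and it suffices to impose it for $X\in\{0,\dots,n\}$. A cheapest vector meeting these bounds is found by dynamic programming on the tree, with $w(S)\le mn$ as the state. $\square$

The second operation builds the laminar families. At each level $\ell$ we keep two partitions of $\mathcal F$, whose parts are called *cells* and *territories*. Write $r=r_\ell$ and $R=R_\ell$. The operation `Merge`$(\ell)$ receives the partitions of level $\ell-1$, whose parts have diameter at most $r$, and proceeds as follows.

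1. For each facility $i$, let $\tau_\ell(i)$ be the least integer $k\ge0$ with $\sum_{i'\in B(i,R)}\Pr[W_{i'}>k]<M$. Put $p_\ell(i)=\Pr[W_i>\tau_\ell(i)]$.
2. Scan the facilities by non-increasing $\tau_\ell$. A facility becomes a *center* if it is farther than $3R$ from all previous centers.
3. Call $i$ *heavy* if $p_\ell(B(i,r))>\delta$. For each heavy $i$, glue together all old cells that meet $B(i,r)$. The resulting classes are the *blocks*.
4. Give each block to a center of largest $\tau_\ell$ among those within $3R$ of some facility of the block. The blocks given to a center, if there are any, form its new cell.
5. Give each old territory that meets $B(c,R)$, for a center $c$, to $c$. Give each other old territory to any center within $3R$ of one of its facilities. The old territories given to a center form its new territory.

By step 2, every facility $i$ has a center $c$ within $3R$ such that $\tau_\ell(c)\ge\tau_\ell(i)$. An old territory cannot meet the balls of two centers, because $2R+r\le3R$. So steps 4 and 5 are well defined.

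**Lemma 2.** *The partitions of level $\ell$ have the following properties.*

- *(a) The cell and the territory of a center $c$ lie in $B(c,4R)$, so they have diameter at most $r_{\ell+1}$. The territory contains $B(c,R)$.*
- *(b) Every facility $i$ in the cell of $c$ has $\tau_\ell(i)\le\tau_\ell(c)$.*
- *(c) For every facility $i$, either $B(i,r)$ lies in one cell or $p_\ell(B(i,r))\le\delta$.*

*Proof.* Properties (b) and (c), and the statements about territories, follow directly from the construction. It remains to show that every block has diameter at most $R$.

First, every set $A$ of diameter at most $R$ has $p_\ell(A)<M$. Indeed, if $x\in A$ minimizes $\tau_\ell$ on $A$, then
$$p_\ell(A)\le\sum_{i\in B(x,R)}\Pr[W_i>\tau_\ell(x)]<M.$$

Now consider a block that is not a single old cell. Each of its facilities is within $2r$ of a heavy facility of the block. Any two of its heavy facilities are joined by a chain of heavy facilities with steps of length at most $3r$.

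Suppose such a chain starts at $x_0$ and reaches distance at least $6Nr$ from $x_0$. For $0\le t<N$, let $x_t$ be its first member at distance at least $6tr$ from $x_0$. Then $d(x_0,x_t)<6tr+3r$. The $N$ balls $B(x_t,r)$ are therefore disjoint and lie in $B(x_0,6Nr)$, which has diameter at most $R$. Their total $p_\ell$-weight exceeds $N\delta=M$, a contradiction. Hence the block has diameter at most $6Nr+4r\le R$. $\square$

### 2.2 The Rounding Algorithm

At levels where $r_{\ell+1}$ is below every positive distance between facilities, let both partitions consist of the classes of co-located facilities. At these levels `Merge` leaves them unchanged. Apply `Merge` at the following levels in increasing order. Once $r_\ell$ exceeds the diameter of $\mathcal F$, both partitions equal $\{\mathcal F\}$. Thus Lemma 2 holds for all $\ell\in\mathbb Z$, and only polynomially many levels need to be computed.

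Let $\mathcal L$ be the family of all cells and $\mathcal L'$ the family of all territories. Compute $w'$ by `Round`$(\mathcal L,\gamma)$ and $w''$ by `Round`$(\mathcal L',\delta)$. Return
$$u=b+w,\qquad\text{where }w_i=\max\{w'_i,w''_i\}.$$

**Lemma 3.** *We have $C_f(u)\le(2+\epsilon)C_f(y)$. Moreover, if $c$ is a center of level $\ell$ with territory $\Gamma$, then $\tau_\ell(c)\le\delta\,w(\Gamma)$.*

*Proof.* Since $c_i(w_i)\le c_i(w_i')+c_i(w_i'')$, Lemma 1 and (1) give
$$C_f(u)\le\sum_i f_i(b_i)+(\gamma+\delta)\sum_i\mathbb E\,c_i(W_i)\le(2+15\delta)\,C_f(y).$$

For the second statement, let $\tau=\tau_\ell(c)$ and assume $\tau>0$. By the minimality of $\tau$, we have $\sum_{i\in B(c,R_\ell)}\Pr[W_i\ge\tau]\ge M$. This ball lies in $\Gamma$, so (2) with $X=\tau$ gives $w''(\Gamma)\ge(\delta M-1)\tau\ge\tau/\delta$. $\square$

### 2.3 The Analysis

Fix a population $D$. A *price function* is a non-negative 1-Lipschitz function $\varphi$ on $\mathcal F\cup D$. Its *value* is
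$$\operatorname{val}(\varphi)=\sum_{j\in D}\varphi(j)-\sum_{i\in\mathcal F}u_i\varphi(i).$$

If $C_s(u,D)$ is finite, we can compute a price function of value at least $C_s(u,D)$. To see this, recall that the dual of the assignment problem maximizes $\sum_j\mu_j-\sum_iu_i\nu_i$ subject to $\mu_j-\nu_i\le d(i,j)$ and $\nu\ge0$. From an optimal solution define $\varphi(x)=\min_i(\nu_i+d(i,x))$. Then $\varphi(j)\ge\mu_j$ and $\varphi(i)\le\nu_i$.

If $C_s(u,D)$ is infinite, then $|D|>u(\mathcal F)$, and constant functions have arbitrarily large value.

**Strategy** We turn a price function of large value into a lower bound on $C_s(y,D)$. First we flatten it. Put
$$\eta=\frac{\delta}{5\Lambda^2},\qquad \psi=\eta\varphi,\qquad K=\frac3{\delta\eta}=O(\epsilon^{-8}).$$
Let $\pi$ be a cheapest partial assignment of $D$ under the base capacities $b$, where an unassigned client $j$ pays $\psi(j)$. It is found by a minimum cost flow. Let $v_j$ be the distance or penalty paid by $j$ in $\pi$, and define
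$$H=\sum_jv_j,\qquad V_i=\sum_{j:\,d(i,j)\le2\psi(i)}v_j,\qquad P=\sum_iw_i\psi(i).$$
A client assigned to $i$ has $v_j\ge\psi(j)-\psi(i)$. Consequently
$$H\ \ge\ \sum_j\psi(j)-\sum_ib_i\psi(i)\ =\ \eta\operatorname{val}(\varphi)+P.\tag{4}$$

Lemma 4 limits how much of $H$ can be saved by capacity above the base. Lemma 5 shows that the savings available to $y$ leave a $\delta$-fraction of $H$.

**Lemma 4.** *Every allocation $a$ satisfies*
$$3\,C_s(a,D)\ \ge\ H-\sum_i\min\{(a_i-b_i)^+\psi(i),\,V_i\}.$$

*Proof.* Assume that $C_s(a,D)$ is finite, and let $\sigma$ be an optimal assignment for $a$. Split facility $i$ into $b_i$ *base slots* and $(a_i-b_i)^+$ *extra slots*. Regard $\sigma$ and $\pi$ as injective maps to slots, with $\pi$ using only base slots.

Draw an arc from client $j$ to client $j'$ when $\sigma(j)=\pi(j')$. The arcs partition $D$ into cycles and maximal paths. For a component $Q$, let $s(Q)$ be the cost of its clients under $\sigma$.

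If $Q$ is a cycle, or a path whose last client is sent by $\sigma$ to a base slot, then $\pi$ can be replaced by $\sigma$ on $Q$. The optimality of $\pi$ gives $v(Q)\le s(Q)$.

Otherwise $Q$ is a path $j_1,\dots,j_h$, and $\sigma(j_h)$ is an extra slot of some facility $i$. We can modify $\pi$ by following $\sigma$ on $j_1,\dots,j_{h-1}$ and leaving $j_h$ unassigned. Hence
$$v(Q)\le s(Q)-d(i,j_h)+\psi(j_h)\le s(Q)+\psi(i).\tag{5}$$

*Case 1: some client of $Q$ is farther than $2\psi(i)$ from $i$.* Following the path from this client to $i$ shows that $2\psi(i)\le v(Q)+s(Q)$. With (5), this gives $v(Q)\le3s(Q)$.

*Case 2: all clients of $Q$ are within $2\psi(i)$ of $i$.* By (5), we have $v(Q)\le s(Q)+\min\{\psi(i),v(Q)\}$. At most $(a_i-b_i)^+$ such paths end at $i$, and their total $v$-weight is at most $V_i$.

Summing over all components proves the lemma. $\square$

**Lemma 5.** *If $\operatorname{val}(\varphi)\ge0$, then $\sum_i\mathbb E\min\{W_i\psi(i),V_i\}\le(1-\delta)H$.*

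*Proof.* Facilities with $\psi(i)=0$ contribute nothing. We cover the others by cells on which $\psi$ is almost constant, in the manner of a Whitney decomposition.

*Selecting cells.* View the cells as nodes of a tree, where a set occurring at two levels counts as two nodes. Each facility $i$ with $\psi(i)>0$ marks its cell at the lowest level $\ell$ with $r_\ell\ge5\psi(i)$. *Select* the marked cells that have no marked proper ancestor. The selected cells are disjoint and cover all facilities with $\psi>0$.

Consider a selected cell $S$ of level $\ell$ with center $c$. Let $\tau_S=\tau_\ell(c)$, let $\Gamma_S$ be the territory of $c$ at level $\ell$, and let $\psi_S$ be the value of $\psi$ at a facility that marked $S$. Then
$$5\psi_S\le r_\ell<5\Lambda\psi_S.\tag{6}$$
By Lemma 2(a), the set $S\cup\Gamma_S$ has diameter at most $r_{\ell+1}<5\Lambda^2\psi_S$. As $\psi$ is $\eta$-Lipschitz,
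$$(1-\delta)\psi_S\le\psi(i)\le(1+\delta)\psi_S\qquad\text{for all }i\in S\cup\Gamma_S.\tag{7}$$
In particular each $i\in S$ has $\psi(i)>0$. It therefore marked $S$ or a descendant of $S$, so $r_\ell\ge5\psi(i)$. For $i\in S$ we write $p(i)=p_\ell(i)$.

By (6), selected cells whose values $\psi_S$ are within a factor 2 of one another occupy at most two levels. Territories of one level are disjoint, so by (7) each facility lies in at most two of the sets $\Gamma_S$. Using (7) and Lemma 3, and summing over selected cells, we get
$$\sum_S\psi_S\,w(S)\le\frac P{1-\delta},\qquad \sum_S\psi_S\,\tau_S\le\delta\sum_S\psi_S\,w(\Gamma_S)\le\frac{2\delta P}{1-\delta}.\tag{8}$$

*Split clients.* For a client $j$, let $A_j=\{i:\psi(i)>0,\ d(i,j)\le2\psi(i)\}$. For $i,i'\in A_j$ we have
$$d(i,i')\le2\psi(i)+2\psi(i')\le4\psi(i)+2\eta\, d(i,i').$$
Hence $d(i,i')\le5\psi(i)$ and $\psi(i')\le(1+\delta)\psi(i)$. Since $(1+\delta)^2/(1-\delta)\le2$, it follows from (7) that the selected cells meeting $A_j$ occupy at most two levels.

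Call $j$ *split* if $A_j$ meets more than one selected cell. Suppose $j$ is split, and let $i\in A_j$ lie in a selected cell $S$ of level $\ell$. The ball $B(i,r_\ell)$ contains $A_j$, so it is not contained in $S$. Lemma 2(c) then gives $p_\ell(A_j)\le\delta$. Adding over the at most two levels,
$$\sum_{i\in A_j}p(i)\le2\delta\qquad\text{for every split client }j.\tag{9}$$

*Charging.* Let $V'_i$ be the total $v$-weight of the split clients with $i\in A_j$. For a selected cell $S$, let $H_S$ be the total $v$-weight of the clients with $\emptyset\ne A_j\subseteq S$. Then $\sum_SH_S\le H$, and $V_i\le H_S+V'_i$ for $i\in S$. Put
$$\bar\psi_S=(1+\delta)\psi_S,\qquad X_S=\tau_S+H_S/\bar\psi_S.$$
For $i\in S$ we have
$$\min\{W_i\psi(i),V_i\}\ \le\ \bar\psi_S\min\{W_i,X_S\}+\mathbf 1[W_i>\tau_S]\,V'_i.$$
When $W_i\le\tau_S$, this holds because $\min\{W_i,X_S\}=W_i$. Otherwise it holds because $V_i\le\bar\psi_SX_S+V_i'$.

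By Lemma 2(b), $\Pr[W_i>\tau_S]\le p(i)$. By (9), $\sum_ip(i)V_i'\le2\delta H$. Take expectations, and apply (2) to $w'\le w$ with $X=X_S$. Together with (8), this gives
$$\begin{aligned}\sum_i\mathbb E\min\{W_i\psi(i),V_i\}&\le\frac1\gamma\sum_S\Big(\bar\psi_S\,w(S)+\bar\psi_S\,\tau_S+H_S\Big)+2\delta H\\&\le\frac1\gamma\left(\frac{(1+\delta)(1+2\delta)}{1-\delta}\,P+H\right)+2\delta H.\end{aligned}$$

By (4), $P\le H$. Since $\delta\le1/15$, the coefficient of $P$ inside the parentheses is at most $1+5\delta$, and $2+5\delta\le(1-3\delta)\gamma$. The last expression is therefore at most $(1-3\delta)H+2\delta H$. $\square$

**Theorem 1.** *For every $0<\epsilon\le1$, the algorithm is a deterministic oblivious $(2+\epsilon,K)$-rounding with $K=O(\epsilon^{-8})$. Its running time is polynomial in the input size and $1/\epsilon$.*

*Proof.* The running time follows from Lemma 1 and Section 2.2, and the facility cost is bounded in Lemma 3. Take a population $D$ and a price function $\varphi$ of non-negative value. For fractional allocations $z$, define the affine function
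$$L(z)=\frac13\Big(H-\sum_{i,k}z_{ik}\min\{(k-b_i)^+\psi(i),V_i\}\Big).$$
Taking expectations in Lemma 4, under any coupling of $z$, gives
$$L(z)\le C_s(z,D)\qquad\text{for every }z.\tag{10}$$
Lemma 5 and (4) give $3L(y)\ge\delta H\ge\delta\eta\operatorname{val}(\varphi)$, that is,
$$\operatorname{val}(\varphi)\le K\,L(y).\tag{11}$$
Thus $\operatorname{val}(\varphi)\le K\,C_s(y,D)$. The supremum of the left side over $\varphi$ is at least $C_s(u,D)$. $\square$

### 2.4 Consequences

The value $C_s(y,D)$ may be hard to compute, but the certificate $L$ can be computed in polynomial time. This is enough for optimization.

**Corollary 1.** *Let populations $D_1,\dots,D_T$ and rational budgets $F,B_1,\dots,B_T\ge0$ be given. Suppose some allocation $a$ has $C_f(a)\le F$ and $C_s(a,D_t)\le B_t$ for all $t$. Then one can find in polynomial time an allocation $u$ with $C_f(u)\le(2+\epsilon)F$ and $C_s(u,D_t)\le KB_t$ for all $t$.*

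*Proof.* Run the ellipsoid method over the fractional allocations $y$ with $C_f(y)\le F$. Round each candidate $y$, and stop if the result $u$ meets all requirements.

Otherwise, for some $t$ we can compute a price function of value greater than $KB_t$. By (10) and (11), the inequality $L(z)\le B_t$ holds at $a$ and fails at $y$. We return it as a cut.

A cut is determined by the input, by $t$ and by the integer vectors $b$ and $u$. Its encoding length is therefore polynomially bounded, independently of $y$. All possible cuts, together with the initial constraints, define a polytope containing $a$. The ellipsoid method for such well-described polytopes [8, Chapter 6] cannot receive more than polynomially many cuts without declaring the polytope empty. So it stops with the desired $u$. $\square$

The next statement uses the fact that the rounding does not see the clients.

**Corollary 2.** *On each of $T$ days, with $T$ known, an allocation $u^t$ must be chosen before the population $D_t$ is revealed. Suppose all distances and all values $f_i(k)$ are at most $\Delta$, each population has fewer than $n$ clients, and one facility offers capacity $n$ for free. Then a deterministic polynomial-time algorithm achieves, for every fixed allocation $a$,*
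$$\sum_t\big(C_f(u^t)+C_s(u^t,D_t)\big)\le\sum_t\big((2+\epsilon)C_f(a)+K\,C_s(a,D_t)\big)+O\big(mn^{3/2}\Delta\sqrt T/\epsilon\big).$$

*Proof.* Fix the free facility at capacity $n$ in all allocations, including $a$. On day $t$, round the current point $y^t$ to $u^t$. After seeing $D_t$, build the certificate $L_t$ from an optimal dual solution.

The free facility has unused capacity, so its dual variable is zero. Hence $\varphi\le\Delta$ and $H\le\eta n\Delta$. The affine loss $(2+\epsilon)C_f+KL_t$ thus has coefficients of size $O(n\Delta/\epsilon)$. By Lemma 3 and (11), its value at $y^t$ bounds the cost of day $t$. By (10), its value at $a$ is at most the $t$-th term on the right.

Update $y^t$ by online gradient descent [15]. Its regret is $O(\sqrt T)$ times the diameter of the domain times the largest gradient norm. Here the diameter is $O(\sqrt m)$ and the gradient norm is $O(\sqrt{mn}\cdot n\Delta/\epsilon)$. $\square$

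## 3 Lower Bounds

Both constructions use only ordinary capacitated facilities. Such a facility has a fixed opening cost for any positive capacity up to its limit.

**Theorem 2.** *For $\alpha<2$ and any constant $\beta$, there is no oblivious $(\alpha,\beta)$-rounding. This holds on the real line with unit opening costs, even if the rounding is randomized and each inequality is required only in expectation.*

*Proof.* Place facility $t$ at position $\Delta^t$ for $0\le t\le T$, where $\Delta>1$. Facility 0 has capacity 1, and facility $t\ge1$ has capacity $2^{t-1}$. Let $y$ open each facility fully with probability $1/2$ and close it otherwise. Then $C_f(y)=(T+1)/2$.

For $1\le t\le T$, let $D_t$ consist of $2^{t-1}$ clients at the origin. Facilities $0,\dots,t-1$ have total capacity $2^{t-1}$. One coupling of $y$ lets a fair coin open either all of them or facility $t$. Hence $C_s(y,D_t)\le2^{t-1}\Delta^t$.

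If an allocation $u$ closes two facilities $s<t$, then facilities $0,\dots,t$ cannot hold $D_t$. In that case $C_s(u,D_t)\ge\Delta^{t+1}$. By Markov's inequality and a union bound over $t$, the rounding closes two or more facilities with probability at most $\beta2^T/\Delta$.

The expected facility cost is therefore at least $T(1-\beta2^T/\Delta)$. Choosing first $T$ and then $\Delta$ large makes this exceed $\alpha(T+1)/2$. $\square$

**Theorem 3.** *Suppose a connection costs $d(i,j)^q$ for a fixed $q>1$. Then there is no deterministic oblivious $(\alpha,\beta)$-rounding for any constants $\alpha,\beta\ge1$.*

*Proof.* Choose an integer $A\ge\alpha$ and a number $0<\theta<1/(4\beta)$. Take at least $A/\theta$ facilities of opening cost 1, called *hubs*. Let $Q_1,\dots,Q_T$ be all the sets that contain all but $A$ hubs. Choose reciprocals of integers $\rho_1<\dots<\rho_{T+1}=1/2$ such that $\rho_t^{\,q-1}\le\theta\rho_{t+1}^{\,q}$. This can be done from $t=T$ downwards because $q>1$.

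The metric is the shortest-path metric of the following graph. For each $t\le T$, join a new vertex $z_t$ to each hub of $Q_t$ by a separate path of length 1, made of edges of length $\rho_t$. Also attach a leaf $o_t$ to $z_t$ by an edge of length $\rho_{t+1}$.

The inner vertices of these paths and the leaf $o_t$ are the *facilities of index $t$*. They are free and have capacity $\kappa_t$. Here $\kappa_t$ is a positive integer that is at least twice the total capacity of all facilities of smaller index. Hubs have capacity $\kappa_T$.

Let $y$ be the marginals of the random allocation that opens all free facilities and one uniformly random hub. Then $C_f(y)=1$. The population $D_t$ has $\kappa_t$ clients at $z_t$ and $\kappa_t$ clients at each inner vertex of index $t$.

If the open hub is in $Q_t$, shift the clients one edge along the path from $z_t$ to that hub. This costs at most $\kappa_t\rho_t^{\,q-1}$. Otherwise, which happens with probability at most $\theta$, send the clients of $z_t$ to $o_t$. Hence
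$$C_s(y,D_t)\le2\theta\kappa_t\rho_{t+1}^{\,q}.$$

An allocation $u$ with $C_f(u)\le\alpha$ opens at most $A$ hubs, so it opens no hub of some $Q_t$. At least $\kappa_t$ clients of $D_t$ do not fit in the inner vertices of index $t$. Facilities of smaller index hold at most $\kappa_t/2$ of them. The others go to $o_t$, to a facility of larger index, or to a hub outside $Q_t$.

Each of these destinations is at distance at least $\rho_{t+1}$ from every client of $D_t$. For the first two kinds, all incident edges are at least that long. For the third, a route must pass through a hub of $Q_t$, and distinct hubs are at distance at least 2. Therefore
$$C_s(u,D_t)\ \ge\ \tfrac12\kappa_t\rho_{t+1}^{\,q}\ >\ \beta\,C_s(y,D_t).\qquad\square$$

We leave open whether $\alpha=2$ itself is attainable with a constant $\beta$ in the metric case.

## References

1. H.-C. An, M. Singh, and O. Svensson. LP-based algorithms for capacitated facility location. In *Proc. FOCS*, pages 256–265, 2014.
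2. E. Angel, Nguyen Kim Thang, and D. Regnault. Improved local search for universal facility location. *J. Combinatorial Optimization*, 29(1), 2015.
3. M. Bansal, N. Garg, and N. Gupta. A 5-approximation for universal facility location. In *Proc. FSTTCS*, 2018.
4. J. Byrka and A. Srinivasan. Approximation algorithms for stochastic and risk-averse optimization. *SIAM J. Discrete Mathematics*, 32(1):44–63, 2018.
5. R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA*, 2000.
6. O. El Housni, V. Goyal, and D. Shmoys. On the power of static assignment policies for robust facility location problems. In *Proc. IPCO*, 2021.
7. D. Fotakis, G. Piliouras, and S. Skoulakis. Efficient online learning for dynamic k-clustering. In *Proc. ICML*, 2021.
8. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
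9. A. Hebbar, R. Ge, A. Kumar, and D. Panigrahi. Learning-augmented algorithms for k-median via online learning. arXiv:2603.18157, 2026.
10. S. Li. Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities. In *Proc. SODA*, 2017.
11. J.-H. Lin and J. S. Vitter. Approximation algorithms for geometric median problems. *Information Processing Letters*, 44(5):245–249, 1992.
12. M. Mahdian and M. Pál. Universal facility location. In *Proc. ESA*, pages 409–421, 2003.
13. D. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. In *Proc. STOC*, 1997.
14. J. Vygen. From stars to comets: Improved local search for universal facility location. *Operations Research Letters*, 35(4):427–433, 2007.
15. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proc. ICML*, 2003.
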